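# Cooperative Hypothesis Testing by Many Observers with Weak Signals: When Is the First Agreement Correct?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghavan and Baras proposed that two observers testing a binary hypothesis announce their running decisions and stop when these first coincide. We ask how many observers this rule needs when each sample has small signal strength $\delta$. We assume equal priors, bounded or Gaussian log-likelihood ratios, and that the number of observers and the regularity constants are $\delta^{-o(1)}$. The probability of error is then $\frac12(1-\delta^{\Lambda})+o(1)$, where $\Lambda$ is a Dirichlet eigenvalue fixed by the correlations between the observers. Outside the Gaussian and independent models, we require a wait of $\delta^{-o(1)}$ samples before decisions are compared. For conditionally independent observers of comparable strength, the error falls from $1/2$ to $0$ as their number passes $\log_2L+2\log_2\log_2L$, where $L=\log(1/\delta)$. To treat dependence, we determine the Brownian hitting exponent of every proper convex cone with nonempty interior, up to absolute constants that do not depend on the dimension. For the $k$-dimensional orthant, we prove that the exponent is asymptotic to a constant times $k^22^{-k}$.

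## I. Introduction

### A. Motivation

In Algorithm-2 of Raghavan and Baras [1], each of two observers knows only the law of its own data. After every sample it runs a likelihood ratio test and announces the outcome. The procedure ends as soon as the announcements match. No joint model and no stopping boundary are needed. For conditionally independent observers, [1] shows that the probability of a wrong agreement at a *fixed* sample size can decay at least as fast as the centralized probability of error.

The procedure, however, stops at the *first* agreement. When the samples are weak, the decisions are driven by noise for a long time and may coincide by chance. More observers make a coincidence rarer at each step, but they must avoid one for about $\delta^{-2}$ steps. A union bound suggests that the order of $\log(1/\delta)$ independent observers are needed. We will see that exponentially fewer suffice, and that the number depends strongly on the joint law, which no observer knows.

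### B. Literature Survey

Decentralized detection with a fusion center is surveyed in [2]. In [3], each member of a group reaches one final decision by a sequential test, and the decisions are counted. In [4], Bayesian agents observe one another's running decisions, and the long-run error exponent is bounded. In [1], the error at the first agreement is bounded by summing fixed-sample errors, which gives no information for weak signals. We are not aware of an earlier study of the number of observers that this rule needs.

Chance agreement is the event that a random walk hits a cone. For Brownian motion, the probability of avoiding a cone decays as a power given by a Dirichlet eigenvalue [5]. Ben-Naim and Krapivsky [6] studied this power for the orthant by simulation and by comparison with circular cones. The closest rigorous work is that of Humbert and Raschel [7], who showed that it has exponential order $2^{-k}$ in dimension $k$. We obtain an asymptotic equivalent for the orthant and the order of magnitude for all convex cones.

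Upper bounds on capacity through parallel sets go back to Pólya and Szegő [8]. For convex bodies, van den Berg [9] gave an upper bound of the form (perimeter)$^2$/volume. Our upper bounds use the same type of test function. Lower bounds in terms of principal curvatures appear in [10]. Our main geometric point is that, for convex cones in Gauss space, the parallel-set bound can be reversed with a dimension-free constant.

The reversal rests on an upper bound for noise stability. Borell's upper bound [11] depends only on the measure of a set, while Ledoux's surface area bound [12] goes in the opposite direction.

### C. Problem Description

We extend the rule of [1] to $k$ observers who stop at their first unanimous decision. We take the learning phase of [1] as complete, so that each observer knows its own marginal laws. The aim is to find which values of $k$, and which kinds of dependence, make the common decision correct as the signals become weak.

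## II. Problem Formulation and Contributions

### A. Problem Set Up

1. The state of nature $H$ is uniform on $\{0,1\}$.
2. There are $k\ge2$ observers. Given $H=h$, the vectors $Y_n=(Y_n^1,\dots,Y_n^k)$ are i.i.d. with law $f_h$ and marginals $f_h^i$. Observer $i$ sees $Y_n^i$ and computes $\ell_n^i=\log(df_1^i/df_0^i)(Y_n^i)$.
3. Under $H=h$, put $\xi_n^i=(2h-1)\ell_n^i/\sqrt{\operatorname{Var}_h\ell_n^i}$. The covariance of $\xi_n$ is a correlation matrix $\Sigma_h$.
4. The model, including $k$, depends on a parameter $\delta\downarrow0$, and $L=\log(1/\delta)$. There is $M=M(\delta)\ge2$ with $\log M=o(L)$ such that, for $h=0,1$:
   - **(W1)** $k\le M$, and $\delta/M\le\mathbb E_h\xi_1^i\le M\delta$ for every $i$;
   - **(W2)** $\mathbb D_{KL}(f_0\|f_1)\le M\delta^2$;
   - **(W3)** $\Sigma_h\succeq I/M$;
   - **(W4)** either $\xi_1$ is Gaussian, or $|\xi_1^i|\le M$ for every $i$.

Two special cases will recur.

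In the **Gaussian model**, $f_h=N((2h-1)\delta\mathbf 1,\Sigma)$ for a correlation matrix $\Sigma$, and both $k$ and $\|\Sigma^{-1}\|$ are $\delta^{-o(1)}$.

In the **independent model**, the observers are independent given $H$, $\log k=o(L)$, and for a constant $M_0\geq 1$,
$$
\delta/M_0\le\mathbb E_h\xi_1^i\le M_0\delta,\qquad \mathbb D_{KL}(f_0^i\|f_1^i)\le M_0\delta^2,\qquad|\xi_1^i|\le M_0 .
$$
Here we take $M=M_0k$. An example is given by independent bits that equal $H$ with probability $(1+\delta)/2$.

### B. Problems

**Problem 1 (The Chance Agreement Problem).** Find the rate at which observers driven only by noise become unanimous, uniformly in their number and their correlations.

**Problem 2 (The Testing Problem).** Find the probability that the first unanimous decision is wrong, and the number of observers at which it becomes small.

### C. Contributions and Key Ideas

Theorem IV.4 solves Problem 1 up to absolute constants. Theorem IV.5 gives a simpler formula for nonnegative correlations, and Theorem IV.6 gives an asymptotic equivalent for independent observers. Theorem IV.7 solves Problem 2 under (W1)–(W4), with a short initial wait outside the two special models. Its consequences, proved in Section V, include the following.

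| Model | Number of observers at which the error becomes small |
|---|---|
| Independent | $\log_2L+2\log_2\log_2L$, within a window of order one |
| Gaussian, fixed pairwise correlation $\rho\in(0,1)$ | order $L^{\rho/(1-\rho)}(\log L)^{1/(2-2\rho)}$ |
| Gaussian, best correlations chosen as a function of $\delta$ | exactly four |

The proofs use three ideas.

- On a logarithmic time scale, the normalized noise is a stationary Ornstein–Uhlenbeck process, as in Darling and Erdős [13]. The signal becomes visible at time $L$. An earlier agreement is a coin toss.
- Agreements come in clusters, so we must bound the probability that an agreement recurs. We bound it by a Laplace transform and tilt the Gaussian measure accordingly.
- The covariance of the tilted measure defines an ellipsoid. An explicit injection compares ellipsoidal and round neighborhoods of the cone. Its Jacobian cancels the determinant in the entropy of the tilted measure, so no dependence on the dimension remains.

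## III. Algorithm

### A. Testing Phase with $k$ Observers

Fix a starting time $m\ge1$. For $n=1,2,\dots$:

1. Observer $i$ sets $D_n^i=1$ if $\ell_1^i+\dots+\ell_n^i\ge0$, and $D_n^i=0$ otherwise.
2. The decisions are announced.
3. If $n\ge m$ and $D_n^1=\dots=D_n^k$, the observers stop and declare this value.

The stopping time $\tau_m$ is almost surely finite by the law of large numbers. Write $P_e(m)=\mathbb P(D^1_{\tau_m}\ne H)$. The case $k=2$, $m=1$ is Algorithm-2 of [1] with unit thresholds.

### B. The Agreement Cone

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $G\sim\gamma$, and let $\mathbb B$ be the closed unit ball. Let $X$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t|}I$ and semigroup $P_t$. For a closed set $E\neq\mathbb R^d$, put $T_E=\inf\{t\ge0:X_t\in E\}$ and
$$
\lambda(E)=\inf\Big\{\frac{\mathcal E(F)}{\int F^2d\gamma}:\ F\not\equiv0\text{ Lipschitz},\ F=0\text{ on }E\Big\},\qquad\mathcal E(F)=\int|\nabla F|^2d\gamma .
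$$
The process $\sqrt t\,X_{(\log t)/2}$ is a Brownian motion. If $E$ is a cone, this Brownian motion avoids $E$ during $[1,t]$ with probability $t^{-\lambda(E)/2+o(1)}$. We therefore call $\lambda(E)$ the *hitting exponent*.

Given a nonsingular correlation matrix $\Sigma$, choose unit vectors $u_i\in\mathbb R^k$ with $\langle u_i,u_j\rangle=\Sigma_{ij}$. Define the agreement cone and the rate of chance agreement by
$$
K_\Sigma=\{x:\langle u_i,x\rangle\ge0\text{ for all }i\},\qquad\Lambda(\Sigma)=\lambda\big(K_\Sigma\cup(-K_\Sigma)\big).
$$

From now on, a *convex cone* is closed, has nonempty interior, and is not the whole space. For such a cone $K$, put
$$
p=\gamma(K),\qquad V(r)=\gamma(K+r\mathbb B),\qquad R(K)=\int_0^1\frac{r\,dr}{V(r)},\qquad\psi(t)=\frac{\mathbb P(X_0\in K,\,X_t\in K)}{p^2}.
$$
The constants $c,C>0$ and those implied by $\asymp$ are absolute unless stated otherwise.

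## IV. Analysis of the Algorithm

### A. Preliminaries

We use the following standard facts.

- **(F1)** Marginals of log-concave functions are log-concave. A probability measure with a log-concave density relative to $\gamma$ has covariance at most $I$ [14].
- **(F2)** A symmetric log-concave real random variable satisfies $\mathbb E\zeta^2\le2(\mathbb E|\zeta|)^2$ [15].
- **(F3)** $\operatorname{Var}_\gamma F\le\mathcal E(F)$ and $\operatorname{Ent}_\gamma(F^2)\le2\mathcal E(F)$. If $F$ is 1-Lipschitz, then $\mathbb Ee^{a(F(G)-\mathbb EF(G))}\le e^{a^2/2}$ [16]. By Jensen's inequality, such an $F$ satisfies $\mathbb E[F(G)\mid G\in E]\le\mathbb EF(G)+\sqrt{2\log(1/\gamma(E))}$.
- **(F4)** A set of measure $p\le1/2$ has Gaussian surface area at least $cp\sqrt{\log(1/p)}$ [16].
- **(F5)** Increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated [17].

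The first lemma is the diffusion form of an inequality of Aldous and Brown [18].

**Lemma IV.1.** *With $\lambda=\lambda(E)$,*
$$
(1-\lambda)e^{-\lambda t}\le\mathbb P(T_E>t)\le e^{-\lambda t}.\tag{1}
$$
*In particular, $\mathbb P(T_E\le t)\le\lambda(1+t)$ and $|\mathbb P(T_E>t)-e^{-\lambda t}|\le1/t$.*

*Proof.* The semigroup $P_t^E$ of the process killed on $E$ is self-adjoint and compact, with norm $e^{-\lambda t}$. Since $\mathbb P(T_E>t)=\langle1,P_t^E1\rangle$, the upper bound follows. If $\phi$ is a normalized ground state, the same quantity is at least $e^{-\lambda t}(\int\phi\,d\gamma)^2$. By (F3), $1-(\int\phi\,d\gamma)^2\le\lambda$. ∎

For $\lambda=\lambda(K_\Sigma)$ and $\Lambda=\Lambda(\Sigma)$, monotonicity and a union bound give
$$
\lambda\le\Lambda,\qquad1-e^{-\Lambda t}\le2\lambda(1+t),\qquad\min(\Lambda,1)\le7\lambda .\tag{2}
$$
The third inequality follows from the second at $t=1$.

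**Lemma IV.2.** *For a convex cone $K$, the function $\psi$ is nonincreasing and at least $1$. For $t,a\ge0$,*
$$
\log\psi(t+a)\le e^{-a/2}\log\psi(t),\qquad\psi(t+a)-1\le e^{-a}(\psi(t)-1).\tag{3}
$$
*Moreover,*
$$
\frac1{\lambda(K)}\le1+\int_0^\infty(\psi(t)-1)\,dt\le1.6\int_0^1\psi(t)\,dt.\tag{4}
$$

*Proof.* Let $f=\mathbf 1_K/p$ and $F_t=P_{t/2}f$. Then $\int F_t\,d\gamma=1$, $\psi(t)=\int F_t^2\,d\gamma$ and $\psi'(t)=-\mathcal E(F_t)$. Jensen's inequality gives $\operatorname{Ent}_\gamma(F_t^2)\ge\psi\log\psi$. Hence (F3) gives $\psi'\le-\frac12\psi\log\psi$ and $\psi'\le-(\psi-1)$, which prove (3).

Put $J=\int_0^\infty(\psi-1)\,dt=\int_0^\infty\langle f-1,P_t(f-1)\rangle\,dt$. If $F=0$ on $K$, then $\int F\,d\gamma=-\langle F,f-1\rangle$. Cauchy–Schwarz in the Hermite expansion gives $(\int F\,d\gamma)^2\le J\mathcal E(F)$. Adding the variance gives $\int F^2d\gamma\le(1+J)\mathcal E(F)$. Finally, (3) gives $J\le\frac e{e-1}\int_0^1(\psi-1)\,dt$. ∎

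Suppose that the convex cone is polyhedral, $K=\{x:\langle u_i,x\rangle\ge0,\ i\le k\}$, with distinct unit vectors $u_i$. Define
$$
\omega_i=\frac{\mathbb P\big(\langle u_j,G\rangle\ge0\ \ \forall j\ne i\ \big|\ \langle u_i,G\rangle=0\big)}{p\sqrt{2\pi}},\qquad\kappa=\sum_i\omega_i .
$$
Thus $p\kappa$ is the Gaussian surface area of $K$. The numerator of $\omega_i$ is the chance that all the others decide $1$ when Observer $i$ is undecided.

By (F1), the function $y\mapsto\log\gamma\{x:\langle u_i,x\rangle\ge-y_i\ \forall i\}$ is concave. Its gradient at $0$ is $(\omega_i)$. Therefore
$$
\gamma\{x:\langle u_i,x\rangle\ge-y_i\ \forall i\}\le p\exp\Big(\sum_i\omega_iy_i\Big)\quad(y\in\mathbb R^k),\qquad\text{and so}\quad V(r)\le pe^{\kappa r}.\tag{5}
$$

### B. Probability of Repeated Agreement

**Theorem IV.3.** *For every convex cone $K$ in every dimension, and $0<t\le1$,*
$$
\mathbb P(X_0\in K,\ X_t\in K)\le\frac{2\,\gamma(K)^2}{\gamma\big(K+\frac{\sqrt t}{10}\mathbb B\big)} .
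$$

*Proof.* Every convex cone is a decreasing intersection of polyhedral ones, and the inequality passes to this limit. So we may assume that $K$ is polyhedral. In Steps 1–4, let $t>0$ be arbitrary and put
$$
r=\sqrt{\tanh(t/2)},\qquad s=r/6,\qquad g(x)=\sum_i\omega_i|\langle u_i,x\rangle| .
$$

*Step 1: a Laplace transform.* Let $G'$ be an independent copy of $G$. The pair $(X_0,X_t)$ has the law of a positive multiple of $(G'+rG,\,G'-rG)$. Both points lie in $K$ exactly when $\langle u_i,G'\rangle\ge r|\langle u_i,G\rangle|$ for all $i$. Conditioning on $G$ and using (5), we get
$$
p\,\psi(t)\le Z(r):=\mathbb Ee^{-rg(G)}.\tag{6}
$$
This is the covariogram bound used in proofs of Zhang's projection inequality; see [19].

*Step 2: tilting.* The probability measure $Q=e^{-rg}\gamma/Z(r)$ is even and log-concave. By (F1), its covariance is $A^2$ for a symmetric matrix $A$ with $0\prec A\preceq I$. Put $\theta=r\,\mathbb E_Qg$. Since $\langle x,\nabla g(x)\rangle=g(x)$ almost everywhere, integration by parts gives $\mathbb E_Q|x|^2+\theta=d$. That is,
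$$
\theta=\operatorname{tr}(I-A^2).
$$
Gaussian laws maximize entropy for a given covariance, so
$$
-\theta-\log Z(r)=\mathbb D_{KL}(Q\|\gamma)\ge\mathbb D_{KL}(N(0,A^2)\|\gamma)=-\log\det A-\theta/2 .
$$
Rearranging, and applying (F2) to each $\langle u_i,x\rangle$ under $Q$, we obtain
$$
\log Z(r)\le\log\det A-\theta/2,\qquad r\sum_i\omega_i|Au_i|\le\sqrt2\,\theta.\tag{7}
$$

*Step 3: the ellipsoidal neighborhood is small.* Every $x\in K+sA\mathbb B$ satisfies $\langle u_i,x\rangle\ge-s|Au_i|$ for all $i$. By (5), (7) and $\sqrt2/6<1/4$,
$$
\gamma(K+sA\mathbb B)\le pe^{\theta/4}.\tag{8}
$$

*Step 4: comparison with the round neighborhood.* Let $\Pi$ be the nearest-point projection onto $K$, and define
$$
\Psi(x)=\Pi x+A(x-\Pi x).
$$
This Lipschitz map sends $K+s\mathbb B$ into $K+sA\mathbb B$.

It is injective. Suppose $\Psi(x)=\Psi(x')$, and put $w=\Pi x-\Pi x'$. Then $x-x'=-(A^{-1}-I)w$. A projection onto a convex set satisfies $|w|^2\le\langle x-x',w\rangle$, and here the right side is nonpositive. Hence $w=0$ and $x=x'$.

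Since $\Pi$ is the gradient of a convex function, $\nabla\Pi$ is symmetric and positive semidefinite almost everywhere. A product of two such matrices has nonnegative eigenvalues. Therefore
$$
\det\nabla\Psi=\det A\cdot\det\big(I+(A^{-1}-I)\nabla\Pi\big)\ge\det A .
$$

For $x\in K+s\mathbb B$, we have $\frac12|\Psi(x)|^2\le\frac12|x|^2+s|(I-A)x|+\frac12s^2$. The function $|(I-A)x|$ is 1-Lipschitz, and its $\gamma$-mean is at most $\sqrt{\operatorname{tr}(I-A)^2}\le\sqrt\theta$. Put $\beta=\log(1/V(s))$. The area formula, Jensen's inequality and (F3) give
$$
\gamma(K+sA\mathbb B)\ge\det A\cdot V(s)\exp\big(-s\sqrt\theta-s\sqrt{2\beta}-s^2/2\big).\tag{9}
$$

Now combine (6)–(9). Both $\det A$ and $p$ cancel, leaving
$$
\log\psi(t)\le\beta-\frac\theta4+s\sqrt\theta+s\sqrt{2\beta}+\frac{s^2}2\le(1+s^2)\beta+\frac12+\frac32s^2 .
$$

*Step 5: removing the factor $1+s^2$.* By (3) and $s^2\le1/36$,
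$$
\log\psi(t+2s^2)\le\beta+\tfrac12+\tfrac1{24}<\beta+\log2 .
$$
Given $t_1\in(0,1]$, choose $t$ so that $s=\sqrt{t_1}/10$. Then $t+2s^2=2\operatorname{artanh}(0.36\,t_1)+0.02\,t_1\le t_1$. Since $\psi$ is nonincreasing, $\psi(t_1)\le2/V(s)$. ∎

### C. Rate of Chance Agreement: Arbitrary Correlations

**Theorem IV.4.** *For every convex cone $K$ in every dimension,*
$$
\frac1{640\,R(K)}\le\lambda(K)\le\frac{13}{R(K)} .
$$

*Proof.* By (4) and Theorem IV.3,
$$
\frac1{\lambda(K)}\le3.2\int_0^1\frac{dt}{V(\sqrt t/10)}=640\int_0^{1/10}\frac{r\,dr}{V(r)}\le640\,R(K).
$$
For the upper bound, take $F(x)=\int_0^{\min(\operatorname{dist}(x,K),1)}r\,dr/V(r)$. Integration by parts gives $\mathcal E(F)\le\int_0^1r^2V^{-2}\,dV\le2R(K)$. The cone lies in a half-space through the origin, so $1-V(1)\ge0.158$. Hence $\int F^2d\gamma\ge0.158\,R(K)^2$. ∎

### D. Rate of Chance Agreement: Nonnegative Correlations

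**Theorem IV.5.** *Let $\Sigma$ be a nonsingular correlation matrix with nonnegative entries, and let $K=K_\Sigma$. Then*
$$
\lambda(K)\asymp p\kappa^2,\qquad c\,p\log(1/p)\le\lambda(K)\le C\,p\log^2(1/p).
$$

*Proof.* By the divergence theorem, the barycenter $z=\mathbb E[G\mid G\in K]$ equals $\sum_i\omega_iu_i$. By (F3),
$$
|z|^2=\sum_{i,j}\omega_i\omega_j\Sigma_{ij}\le2\log(1/p).\tag{10}
$$
By (F5), $\langle u_i,z\rangle=p^{-1}\mathbb E[\langle u_i,G\rangle^+\mathbf 1_K(G)]\ge(2\pi)^{-1/2}$. Multiplying by $\omega_i$ and summing gives $\kappa\le\sqrt{2\pi}\,|z|^2$. With (F4) and (10), this yields
$$
c\sqrt{\log(1/p)}\le\kappa\le C\log(1/p).
$$
So it remains to prove $\lambda(K)\asymp p\kappa^2$.

Since $\kappa\ge c$, (5) gives $R(K)\ge c/(p\kappa^2)$, and the upper bound follows from Theorem IV.4. For the lower bound, by (4), it suffices to show that $\int_0^1p\psi\,dt\le C/\kappa^2$.

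*Case $|z|\ge\kappa/3$.* Here $\log(1/p)\ge\kappa^2/18$. By (3) and $\psi(0)=1/p$, we have $p\psi(t)\le p^{t/3}\le e^{-\kappa^2t/54}$ for $t\le1$. Integration gives the bound.

*Case $|z|<\kappa/3$.* The matrix $\Gamma=\sum_i\omega_iu_iu_i^{\mathsf T}$ has trace $\kappa$. Since $0\le\Sigma_{ij}\le1$,
$$
\|\Gamma\|^2\le\operatorname{tr}\Gamma^2=\sum_{i,j}\omega_i\omega_j\Sigma_{ij}^2\le|z|^2\le\kappa^2/9 .
$$
In the notation of Step 2 above, (7) gives
$$
\frac{\sqrt2\,\theta}r\ge\sum_i\omega_i|Au_i|^2=\kappa-\operatorname{tr}\big(\Gamma(I-A^2)\big)\ge\kappa-\frac{\kappa\theta}3 .
$$
Hence $-(\log Z)'(r)=\theta/r\ge\kappa/(\sqrt2+\kappa r/3)$, and so $Z(r)\le(1+\kappa r/(3\sqrt2))^{-3}$. For $t\le1$ we have $r\ge\sqrt t/2$. Integrating (6) completes the proof. ∎

Both logarithmic powers occur. The second power occurs for independent observers, and the first for equally correlated ones (Appendix C).

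### E. Rate of Chance Agreement: Independent Observers

**Theorem IV.6.** *There is a constant $c_*\in[\pi^{-2},\,2/\pi]$ such that, as $k\to\infty$,*
$$
\lambda(\mathbb R_+^k)\sim c_*k^22^{-k},\qquad\Lambda(I_k)\sim2c_*k^22^{-k}.
$$

The proof adapts the double sum method of Pickands [20] and is given in Appendix A.

### F. Probability of Error

**Theorem IV.7.** *Assume (W1)–(W4) and one of the following:*

- *(a) $m\ge(ML)^{100}$ and $\log m=o(L)$;*
- *(b) $m=1$ in the Gaussian model;*
- *(c) $m=1$ in the independent model.*

*Then, for either value of $h$, as $\delta\to0$,*
$$
P_e(m)=\tfrac12\big(1-\delta^{\Lambda(\Sigma_h)}\big)+o(1).
$$
*Consequently, $P_e(m)\to0$ if and only if $R(K_{\Sigma_h})/L\to\infty$, and $P_e(m)\to\frac12$ if and only if $R(K_{\Sigma_h})/L\to0$.*

*Proof.* The last sentence follows from the formula, (2) and Theorem IV.4. We first prove the formula in case (a). Work under $H=h$, and write $K=K_{\Sigma_h}$ and $\Lambda=\Lambda(\Sigma_h)$. Put
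$$
U_n=\xi_1+\dots+\xi_n,\qquad S_n=U_n-\mathbb E_hU_n,
$$
$$
N=\lfloor\delta^{-2}/m\rfloor,\qquad N'=\lceil m\delta^{-2}\rceil,\qquad\eta=2m^{-1/10}.
$$

*Step 1: coupling.* By Appendix B, we can couple $S$ and $X$ so that, with probability $1-o(1)$,
$$
\big|S_n^i/\sqrt t-\langle u_i,X_{(\log t)/2}\rangle\big|\le\eta/2\quad\text{for all }i,\ n\ge m,\ t\in[n,n+1].\tag{11}
$$
For $n\le N$, the drift satisfies $0\le\mathbb E_hU_n^i/\sqrt n\le M/\sqrt m<\eta/2$.

*Step 2: small shifts of the cone do not matter.* Let $v$ satisfy $\langle u_i,v\rangle=1$ for all $i$. Then $|v|^2=\mathbf 1^{\mathsf T}\Sigma_h^{-1}\mathbf 1\le M^2$, and
$$
K+\eta v\subset K\subset K-\eta v .
$$
Consider a time interval of length at most $L$. By Girsanov's theorem, the relative entropy between the laws of $X+\eta v$ and $X$ on that interval is at most $\eta^2|v|^2(\frac12+\frac L4)=o(1)$. By Pinsker's inequality, the three nested events that $X$ meets these sets during the interval differ by probability $o(1)$. The same holds for the negatives of the three sets.

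*Step 3: survival to time $N$.* Suppose that (11) holds, and consider the interval $[\frac12\log m,\frac12\log N]$. If $X$ meets $\pm(K+\eta v)$ during it, the observers agree at some $n\in[m,N]$. If they agree at such an $n$, then $X$ meets $\pm(K-\eta v)$ during it. The interval has length $(1-o(1))L$. Step 2 and Lemma IV.1 therefore give
$$
\mathbb P_h(\tau_m>N)=\delta^\Lambda+o(1).\tag{12}
$$

*Step 4: late errors are negligible.* A wrong agreement at time $n$ forces $S_n^i\le U_n^i\le0$ for all $i$. If $N<n\le N'$, then by (11) the process $X$ meets $-(K-\eta v)$ in a fixed interval of length $\log m+o(1)$. This has probability at most $\Lambda(2+\log m)+o(1)$.

If $n>N'$, a wrong agreement forces $|S_n^1|\ge n\delta/M$. By Kolmogorov's inequality on dyadic ranges, this happens for some such $n$ with probability at most $CM^2/m=o(1)$. Together with (12),
$$
\mathbb P_h(\text{error},\ \tau_m>N)\le\min\{e^{-\Lambda L},\ \Lambda(2+\log m)\}+o(1)=o(1).\tag{13}
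$$
The last equality holds uniformly in $\Lambda$, because $\log m=o(L)$.

*Step 5: an early agreement is a coin toss.* By (W2) and Pinsker's inequality, $f_0^{\otimes N}$ and $f_1^{\otimes N}$ are within $\sqrt{M/m}=o(1)$ in total variation. Since the prior is uniform,
$$
\mathbb P(\text{error},\ \tau_m\le N)=\tfrac12\mathbb P_h(\tau_m\le N)+o(1).
$$
With (12) and (13), this proves case (a).

*Step 6: removing the wait.* In cases (b) and (c), we compare $\tau_1$ with $\tau_m$ for the auxiliary value $m=\lceil(ML)^{100}\rceil$. Step 5 applies to $\tau_1$. So does (13), because $\tau_1=\tau_m$ on $\{\tau_1>N\}$. It remains to transfer (12) by showing that
$$
\mathbb P_h(\tau_1<m,\ \tau_m>N)\to0 .\tag{14}
$$

In the Gaussian model, $S_n^i=\sqrt n\langle u_i,X_{(\log n)/2}\rangle$ exactly. Agreement before $m$ forces $X$ to meet $\pm(K-\eta v)$ during $[0,\frac12\log m]$. The probability in (14) is therefore bounded as in (13).

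In the independent model, first suppose $k\le\frac12\log_2L$. Theorem IV.5 gives $\Lambda\ge c2^{-k}\geq cL^{-1/2}$, so (14) follows from (12).

Otherwise $k\to\infty$ and $\log m=O(k)$. In the rest of the proof, constants depend on $M_0$. The variable $S_n^i/\sqrt n$ has mean zero, variance one and bounded fourth moment. The means of its positive and negative parts are therefore bounded below. By the Paley–Zygmund inequality, $\mathbb P_h(\pm S_n^i\ge3c_1\sqrt n)\ge c_2$ for each sign, with some $c_1,c_2\in(0,1)$.

For $n\le m$ and small $\delta$, the drift up to time $2n$ is at most $c_1\sqrt n$. Put $\varepsilon=c_1^2/2$. By Kolmogorov's inequality, $U^i$ is positive throughout $[n,(1+\varepsilon)n]$ with probability at least $c_2/2$, and likewise negative. By independence, agreement in this interval has probability at most $2(1-c_2/2)^k$. Since $O(k)$ such intervals cover the integers in $[1,m]$, (14) follows. ∎

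## V. Examples and Numerical Comparison

**Corollary V.1.** *In the independent model, put $x=k-\log_2L-2\log_2\log_2L$. Then*
$$
P_e(1)=\tfrac12\big(1-\exp(-c_*2^{1-x})\big)+o(1).
$$

*Proof.* We argue along subsequences. If $k$ is bounded, both sides tend to $1/2$. If $k\to\infty$, then $\Lambda L\sim2c_*k^22^{-k}L$ by Theorem IV.6. For bounded $x$, this is asymptotic to $c_*2^{1-x}$. Since $k^22^{-k}$ is eventually decreasing, it tends to $0$ when $x\to\infty$ and to $\infty$ when $x\to-\infty$. Apply Theorem IV.7. ∎

A fixed amount of common noise raises the required number exponentially.

**Corollary V.2.** *In the Gaussian model, let all pairwise correlations equal a fixed $\rho\in(0,1)$. Put $k_\rho=L^{\rho/(1-\rho)}(\log L)^{1/(2-2\rho)}$. Then $P_e(1)\to0$ if and only if $k/k_\rho\to\infty$, and $P_e(1)\to\frac12$ if and only if $k/k_\rho\to0$.*

*Proof.* Appendix C shows that $\lambda(K_\Sigma)\asymp k^{-(1-\rho)/\rho}(\log k)^{1/(2\rho)}$, with constants depending on $\rho$. The right side is regularly varying with negative index, and is of order $1/L$ at $k=k_\rho$. Apply (2) and Theorem IV.7. ∎

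Negative correlation helps, but only from four observers on.

**Corollary V.3.** *Under the assumptions of Theorem IV.7, $P_e(m)\to\frac12$ whenever $k\le3$. In the Gaussian model with $k=4$ and pairwise correlations $(4L^{-4}-1)/3$, we have $P_e(1)\to0$.*

*Proof.* The agreement cone contains $v+\mathbb B$, where $v$ is the vector in Step 2 of the preceding theorem and $|v|\le M$. It therefore contains a cylinder of radius $1/M$ around the segment from $v/|v|$ to $2v/|v|$. For $k\le3$ and $r\le1$, this gives $V(r)\ge c(r+1/M)^2$. Hence $R\le C\log M=o(L)$.

For $k=4$, put $\varepsilon=L^{-2}$ and $u_i=(\sqrt{1-\varepsilon^2}\,w_i,\ \varepsilon)$, where the unit vectors $w_i\in\mathbb R^3$ are the vertices of a regular tetrahedron. This gives the stated correlations. For small $\delta$, the least eigenvalue of $\Sigma$ is $4\varepsilon^2=\delta^{o(1)}$. Since $\min_i\langle w_i,x'\rangle\le-|x'|/3$, the cone lies in $\{(x',x_4):|x'|\le C\varepsilon x_4\}$. Thus $V(r)\le C(\varepsilon+r)^3$ and $R\ge c/\varepsilon=cL^2$. ∎

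We can compare Theorem IV.6 with the simulations in [6, Table III], which report $\lambda(\mathbb R_+^k)/2$.

| $k$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| $\lambda/2$, from [6] | 0.106 | 0.0710 | 0.0467 | 0.0310 | 0.0189 |
| $\lambda\,2^k/k^2$ | 0.27 | 0.25 | 0.24 | 0.25 | 0.24 |

The normalized values are nearly constant and lie inside the proved interval for $c_*$. They play no part in the proofs.

## VI. Conclusion and Future Work

Under the assumptions of Theorem IV.7, the first agreement is reliable exactly when the geometric quantity $R(K_\Sigma)$ is much larger than $\log(1/\delta)$. With the same Gaussian marginals, the number of observers needed can be four or a power of $\log(1/\delta)$, depending on the correlations. Thus the rule can be run without knowing the joint law, but its reliability cannot be judged from the marginals alone.

We have not found a closed form for $c_*$ or quantified the error term in Theorem IV.7. For dependent non-Gaussian observations, our proof needs the initial wait. It would also be natural to ask the same question for Algorithms 3 and 4 of [1], in which the observers revise their decisions after hearing one another.

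## VII. Appendix

### A. Proof of Theorem IV.6

Let $K=\mathbb R_+^k$ and $\lambda=\lambda(K)$. The coordinates of $X$ are independent, and
$$
\psi(t)=2^k\Big(1-\frac{\arccos e^{-t}}\pi\Big)^k.\tag{15}
$$

*Step 1: a short interval.* Fix an integer $q\ge1$. Let $\mathsf W$ be the $\sigma$-finite law on $C[0,q]$ of a Brownian motion with variance $2$ per unit time, started from Lebesgue measure. By Girsanov's theorem, the path $y_s=kX^1_{s/k^2}$ has density
$$
\frac1{k\sqrt{2\pi}}\exp\Big(\frac{2q-y_0^2-y_q^2}{4k^2}-\frac1{4k^4}\int_0^qy_s^2\,ds\Big)
$$
with respect to $\mathsf W$.

The set $\mathcal Z$ of paths having a zero has finite $\mathsf W$-measure, equal to the expected range of the Brownian motion. Let $\mu_k$ be $k$ times the law of $y$, restricted to $\mathcal Z$. By dominated convergence, $\mu_k$ converges in total variation to $\mu=\mathsf W|_{\mathcal Z}/\sqrt{2\pi}$. Write $a_k\to a$ for the total masses.

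Let $\mathcal Z_j\subset\mathcal Z^j$ be the set of $j$-tuples of paths that are simultaneously nonnegative at some time. For $X$ to meet $K$, every coordinate without a zero must be positive throughout. A given coordinate is positive throughout with probability $(1-a_k/k)/2$. Hence
$$
2^k\,\mathbb P(T_K\le q/k^2)=\sum_{j=0}^k\binom kj\Big(\frac2k\Big)^j\Big(1-\frac{a_k}k\Big)^{k-j}\mu_k^{\otimes j}(\mathcal Z_j),
$$
where the last factor is $1$ for $j=0$. The $j$th term is at most $(2\sup_ka_k)^j/j!$. So the sum converges to
$$
\mathcal G(q):=e^{-a}\sum_{j\ge0}\frac{2^j}{j!}\,\mu^{\otimes j}(\mathcal Z_j)<\infty .
$$

*Step 2: two separated intervals.* Fix $t>0$, and let $E_j$ be the event that $X$ meets $K$ during $[j/k^2,(j+1)/k^2]$. On $E_0\cap E_j$, each coordinate is either nonnegative at both times $0$ and $j/k^2$, or has a zero in one of the two intervals. By Step 1, the second alternative has probability at most $C/k$. Thus, for $1\le j\le tk^2$,
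$$
\mathbb P(E_0\cap E_j)\le\Big(\frac12-\frac{\arccos e^{-j/k^2}}{2\pi}+\frac Ck\Big)^k\le C2^{-k}e^{-c_t\sqrt j},
$$
where $c_t>0$ depends only on $t$.

*Step 3: existence of the limit.* Place $n=\lfloor tk^2/q\rfloor$ consecutive groups of $q$ such intervals in $[0,t]$. At most $nj$ pairs of intervals have indices differing by $j$ and lie in different groups. The Bonferroni inequalities give
$$
n\big(\mathbb P(T_K\le q/k^2)-C_t2^{-k}\big)\le\mathbb P(T_K\le t)\le(n+1)\,\mathbb P(T_K\le q/k^2),
$$
where $C_t=C\sum_jje^{-c_t\sqrt j}$ does not depend on $q$.

For every $q$, all limit points of $\mathbb P(T_K\le t)/(tk^22^{-k})$ therefore lie in $[(\mathcal G(q)-C_t)/q,\ \mathcal G(q)/q]$. It follows that $c_*=\lim_q\mathcal G(q)/q$ exists, and that the ratio converges to $c_*$ for every $t$. Lemma IV.1 gives
$$
1-e^{-\lambda t}\le\mathbb P(T_K\le t)\le\lambda(1+t).
$$
Letting $k\to\infty$ and then $t\to\infty$ proves $\lambda2^k/k^2\to c_*$.

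*Step 4: bounds on the constant.* By (3) and (4), $1/\lambda\le\int_0^1\psi\,dt+\psi(1)$. By (15) and dominated convergence,
$$
k^22^{-k}\Big(\int_0^1\psi\,dt+\psi(1)\Big)\longrightarrow\int_0^\infty e^{-\sqrt{2s}/\pi}\,ds=\pi^2 .
$$
Thus $c_*\ge\pi^{-2}$.

For the upper bound, note that $\kappa=k\sqrt{2/\pi}$, and take $F=1-e^{-\kappa\operatorname{dist}(\cdot,K)}$. By (5),
$$
\mathcal E(F)=2\kappa^3\int_0^\infty e^{-2\kappa r}(V(r)-p)\,dr\le p\kappa^2,\qquad\int F^2d\gamma\ge(1-e^{-\sqrt k})^2(1-pe^{\sqrt k})\to1 .
$$
Thus $c_*\le2/\pi$.

*Step 5: both orthants.* Taking $t=\lambda^{-1/2}$ in (2) gives $\Lambda\le(2+o(1))\lambda$.

Conversely, $\max_{s\le t}\min_iX_s^i$ and $\min_{s\le t}\max_iX_s^i$ are increasing functionals of the path. By (F5), applied on finite grids and passed to the limit, they are associated. The event $\{T_K>t\}$ says that the first is negative, and $\{T_{-K}>t\}$ says that the second is positive. These events are therefore negatively correlated, and (1) gives $(1-\Lambda)e^{-\Lambda t}\le e^{-2\lambda t}$. For large $k$ we have $\Lambda<1$, so letting $t\to\infty$ yields $\Lambda\ge2\lambda$. ∎

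### B. Proof of Equation (11)

We use Zhai's theorem [21, Theorem 1.1]. It states that a sum of $n$ i.i.d. centered vectors in $\mathbb R^k$, each of norm at most $b$, can be coupled with a centered Gaussian vector of the same covariance with mean square error at most $25kb^2(1+\log n)^2$.

In the bounded case, apply this with $b=2M\sqrt k$, independently on each block $(j^2,(j+1)^2]$. Filling in Brownian bridges gives a Brownian motion $W$ with covariance $\Sigma_h$. The block errors are independent and centered, with mean square at most $CM^4\log^2(j+2)$. In the Gaussian case, take $W_n=S_n$ for every $n$.

By Kolmogorov's inequality, for $J\ge1$,
$$
\mathbb P\Big(\max_{j\le2J}|S_{j^2}-W_{j^2}|>\tfrac13J^{4/5}\Big)\le CM^4J^{-3/5}\log^2(J+2)\le CM^4J^{-1/5}.
$$
Over block $j\geq 1$, the increment of each coordinate of $S$ or $W$ has fourth moment at most $CM^2j^2$. By Doob's inequality, some coordinate moves more than $\frac13j^{4/5}$ from its value at $j^2$ with probability at most $CM^3j^{-6/5}$.

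Sum the first bound over dyadic multiples of $\lfloor\sqrt m\rfloor$, and the second over $j\ge\lfloor\sqrt m\rfloor$. Outside an event of probability $CM^4m^{-1/10}=o(1)$, we get
$$
|S_n^i-W_t^i|\le n^{2/5}\qquad\text{for all }i,\ n\ge m,\ t\in[n,n+1].
$$
Defining $X$ by $W_t^i=\sqrt t\,\langle u_i,X_{(\log t)/2}\rangle$ gives (11). ∎

### C. Equally Correlated Observers

Here constants depend on $\rho$, and we may assume that $k$ is large. By (10), $\rho\kappa^2\le2\log(1/p)$. Theorem IV.5 then gives $\lambda\asymp p\log(1/p)$. It remains to estimate the orthant probability $p$, which is a standard computation.

Let $\bar\Phi$ be the standard normal tail, let $a=(1-\rho)/\rho$, and let $\zeta$ be the maximum of $k$ independent standard normal variables. Separating the common noise gives $p=\mathbb E\,\bar\Phi(\sqrt a\,\zeta)$. Define $b$ by $\bar\Phi(b)=1/k$. Since $\mathbb P(\zeta\le b)\ge1/4$, we have $p\ge\bar\Phi(\sqrt a\,b)/4$.

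The normal hazard rate at $x\ge0$ lies between $x$ and $x+1$. Hence, for $0\le y\le b$,
$$
\mathbb P(\zeta\le b-y)\le\exp(-e^{by/2}),\qquad\bar\Phi(\sqrt a\,(b-y))\le e^{Cby}\,\bar\Phi(\sqrt a\,b).
$$
Also $\mathbb P(\zeta\le0)=2^{-k}$. Summing over intervals of length $1/b$ gives $p\le C\bar\Phi(\sqrt a\,b)+2^{-k}$.

Therefore $p\asymp b^{-1}(b/k)^a$, with $b\asymp\sqrt{\log k}$. This gives
$$
\lambda\asymp k^{-a}(\log k)^{(a+1)/2}=k^{-(1-\rho)/\rho}(\log k)^{1/(2\rho)} .\qquad∎
$$
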